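# A Fully Polynomial Approximation Scheme for the Minimum Covariance Determinant in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in dimension $d$, the minimum covariance determinant (MCD) problem asks for $h$ of them whose covariance matrix has the least determinant. The approximation scheme of Wang and Xie reaches ratio $1+\varepsilon$ in time $n^{O(d/\varepsilon)}$. We remove the accuracy from the exponent. For fixed $d\ge2$ and $h\ge n/2$, our deterministic algorithm uses $n+(n-h)^{d-1}$ operations, up to a factor polynomial in $1/\varepsilon$ and $\log n$. In the plane, this is near-linear. For arbitrary $h$, the corresponding bounds are $n^d$ deterministically and $n^d/h$ with randomization. No general-position assumption is needed. A polynomial improvement of the exponents $d-1$ and $d$, at any finite approximation ratio, would give a faster algorithm for affine degeneracy testing. The method also approximates the smallest ellipsoid containing $h$ points to any accuracy.

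**Keywords.** Minimum covariance determinant, fully polynomial approximation scheme, Newton interpolation, range counting, affine degeneracy, minimum-volume ellipsoid.

## 1 Introduction

### 1.1 Problem formulation

The input consists of points $v_1,\dots,v_n\in\mathbb Q^d$ and an integer $h$. Points may repeat and are counted with multiplicity. A set $S\subseteq[n]$ is feasible if $|S|=h$. Its mean, covariance, and objective value are

$$\bar v_S=\frac1h\sum_{i\in S}v_i,\qquad C_S=\frac1h\sum_{i\in S}(v_i-\bar v_S)(v_i-\bar v_S)^\top,\qquad v(S)=(\det C_S)^{1/d}.$$

The MCD problem is to find a feasible set attaining $v^\star=\min_{|S|=h}v(S)$. Sorting solves the case $d=1$, and all feasible sets have value zero when $h\le d$. We therefore assume $d\ge2$ and $d+1\le h\le n$.

### 1.2 Applications

The mean and covariance of an optimal set are standard robust estimates of location and scatter [1, 2]. They are used for outlier detection and for shaping conformal prediction regions [3]. In these applications a majority of the data is retained. Our bounds are strongest in this range.

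### 1.3 Relevant literature

The closest work is that of Wang and Xie [3, Theorem 1]. For $t\ge d+1$ and $\delta\in(0,1]$, they obtain ratio $(1+\delta)t/(t-d)$ by examining more than $n^t$ weighted tuples. A guarantee of $1+\varepsilon$ thus requires $t>d+d/\varepsilon$. They also solve the problem exactly in $O_d(n^{d(d+3)/2})$ operations, improving on Bernholt and Fischer [4]. We know of no better published worst-case bounds. We keep their rule of selecting the $h$ smallest values of a quadratic form, which also underlies the concentration step of [1], and their use of a geometric grid for unknown scales. We generate and evaluate the forms differently.

In robust regression, Erickson, Har-Peled, and Mount [5] and Mount et al. [6] give randomized approximations with running time about $n^d/h$, and lower bounds from affine degeneracy. Their objectives measure spread in one direction, whereas MCD couples all $d$ directions. Our random starting point and the reduction in Section 4 follow their approach. Gao et al. [7] find small ellipsoids in high dimension, with a loss in coverage and a ratio that depends on the condition number.

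Several other ingredients have earlier sources. Barequet and Har-Peled [8] approximate a bounding box using directions taken from the data. Choosing interpolation nodes one at a time by elimination is the idea behind discrete Leja points [9]. Section 3 combines the peeling method of Agarwal, Har-Peled, and Yu [10] with barycentric spanners [11], estimation of a maximum by high moments [12], and Carathéodory's theorem.

### 1.4 Summary of contributions

Let $k=n-h$. In this summary $d$ is fixed, and $\widetilde O$ hides factors polynomial in $1/\varepsilon$ and $\log n$.

1. We give a fully polynomial approximation scheme in fixed dimension (Theorems 1 and 2). A tuple of $d$ data points locates the optimal covariance up to a factor depending only on $d$. A grid independent of the data then supplies the accuracy, and each candidate is evaluated in $\widetilde O(1)$ time.

   | Algorithm | Ratio | Cardinality | Time |
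   |---|---|---|---|
   | Wang and Xie, approximate | $1+\varepsilon$ | any | more than $n^{d+d/\varepsilon}$ |
   | Wang and Xie, exact | $1$ | any | $O(n^{d(d+3)/2})$ |
   | This paper, deterministic | $1+\varepsilon$ | $h=\Omega(n)$ | $\widetilde O(n+k^{d-1})$ |
   | This paper, deterministic | $1+\varepsilon$ | any | $\widetilde O(n+k^{d})$ |
   | This paper, randomized | $1+\varepsilon$ | any | $\widetilde O(n+(n/h)k^{d-1})$ |

2. We show that the exponents $d-1$ and $d$ are optimal under the affine degeneracy conjecture (Theorem 3).

3. We approximate the minimum volume of an ellipsoid containing $h$ points within a factor arbitrarily close to one (Theorem 4). The factor in [3, Section 5] is $((h-1)/d)^{d/2}$ even when MCD is solved exactly.

**Organization.** Section 2 develops the approximation scheme, and Section 3 accelerates it when few points are excluded. Section 4 gives the lower bounds, Section 5 treats ellipsoids, and Section 6 lists open questions.

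**Notation.** Let $r=d+1$, and let $m$ be the number of distinct data points. An operation is an arithmetic operation or a comparison. The encoding length of the input, including $\varepsilon$, is $B$. For an affine map $T$, we write $\det T$ for the determinant of its linear part.

Let $\nu$ be a finitely supported probability measure with mean $\mu_\nu$ and covariance $C_\nu\succ0$. Then $\mathbb E_\nu[fg]$ is an inner product on the $r$-dimensional space of affine functions, with norm $\|\cdot\|_\nu$. For a subspace $V$, put

$$\kappa_V(x)=\max\{f(x)^2:f\in V,\ \|f\|_\nu=1\}.$$

This is the sum of the squares of an orthonormal basis of $V$, so $\mathbb E_\nu\kappa_V=\dim V$. For the whole space it equals $\kappa_\nu(x)=1+(x-\mu_\nu)^\top C_\nu^{-1}(x-\mu_\nu)$.

## 2 Approximation by interpolation charts

For an affine map $T:\mathbb R^d\to\mathbb R^d$ with $\det T>0$ and a feasible set $S$, let

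$$R_S(T)=\Big(\frac1h\sum_{i\in S}\|T(v_i)\|_2^2\Big)^{1/2}.$$

Let $S(T)$ index the $h$ smallest values of $\|T(v_i)\|_2$, and put $R(T)=R_{S(T)}(T)$. The number $R_S(T)^2$ is at least the trace of the covariance of the points $T(v_i)$, $i\in S$. By the arithmetic–geometric mean inequality,

$$v(S(T))\le\frac{R(T)^2}{d\,(\det T)^{2/d}}.\tag{1}$$

We search for a map that makes the right side small.

**Starting sets.** Call a region *heavy* if it has the form $\{x:q(x)\le0\}$ for a polynomial $q$ of degree at most two and contains at least $h/2$ data points. The algorithm starts from a set $A$ of data points, chosen in one of three ways.

- **(A1)** Take all $m$ distinct points.
- **(A2)** If $h\ge\gamma n$ for a fixed $\gamma>0$, take $O_{d,\gamma}(1)$ points meeting every heavy region.
- **(A3)** Take $\lceil4n/h\rceil$ data points with independent uniform indices.

For (A2), we use the deterministic net theorem [13]: for fixed $D$ and $\alpha>0$, given $n$ points in $\mathbb R^D$, one can find in $O(n)$ operations a constant number of them meeting every halfspace that contains at least $\alpha n$ of the points. We apply it with $\alpha=\gamma/2$ to the vectors of monomials of degrees one and two.

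Choices (A1) and (A2) meet every heavy region. Choice (A3) misses any given heavy region with probability at most $e^{-2}<1/4$.

**Admissible sequences.** Let $x_1,\dots,x_d$ be the coordinate functions, and let $f_0=x_0=1$. Given data points $p_0,p_1,\dots$, define $f_j$ by

$$f_j\in x_j+\operatorname{span}\{x_0,\dots,x_{j-1}\},\qquad f_j(p_0)=\dots=f_j(p_{j-1})=0.$$

For $1\le j\le d$, the sequence $(p_0,\dots,p_{j-1})$ is *admissible* if $f_l(p_l)\ne0$ for all $l<j$. The matrix $(f_a(p_b))_{a,b<j}$ is then triangular and nonsingular, so $f_j$ exists and is unique.

The space $V_j$ of affine functions vanishing at $p_0,\dots,p_{j-1}$ has dimension $r-j$. For an admissible sequence of length $d$, we have $V_j=\operatorname{span}\{f_j,\dots,f_d\}$, and the map $(f_1,\dots,f_d)$ has determinant one.

A *prefix* is an admissible sequence $(p_0,\dots,p_{d-2})$. It determines $f_1,\dots,f_{d-1}$ and a unique $g\in x_d+\operatorname{span}\{x_0,\dots,x_{d-2}\}$ vanishing on it. Each point with $f_{d-1}(v_i)\ne0$ has a *slope* $s_i=g(v_i)/f_{d-1}(v_i)$. If the last point $p_{d-1}$ has slope $s$, then

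$$f_d=g-sf_{d-1}.\tag{2}$$

### 2.1 The case $v^\star=0$

The *zero test* examines every admissible sequence $(p_0,\dots,p_{j-1})$ with $p_0\in A$ and $1\le j\le d$. It succeeds if $f_j$ vanishes at $h$ data points. Those points lie in a hyperplane, so they have objective value zero.

**Proposition 1** (Zero test)**.** *After equal points are grouped, the test takes $O_d(|A|m^{d-1}\log n)$ operations. If $v^\star=0$, there is a heavy region such that the test succeeds whenever $A$ meets it.*

*Proof.* There are $O_d(|A|m^{d-2})$ sequences of length less than $d$, and one scan handles each. By (2), the zeros of $f_d$ are the points of slope $s$ and the common zeros of $g$ and $f_{d-1}$. Sorting the slopes therefore handles all extensions of a prefix at once.

If $v^\star=0$, some nonzero affine function $\ell$ vanishes at $h$ or more data points. The region $\{\ell^2\le0\}$ is heavy. Start from a point $p_0\in A$ in it. While $j<d$ and $f_j$ is nonzero at some data point of the region, take that point as $p_j$. If this stops at some $j<d$, the test succeeds. Otherwise $\ell\in V_d=\operatorname{span}\{f_d\}$, and the test succeeds with $f_d$. □

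### 2.2 The case $v^\star>0$

Fix a rational $\varepsilon\in(0,1]$, and set

$$\theta=\frac1{2r\lceil\varepsilon^{-1/2}\rceil},\qquad\beta=\frac{\theta}{8r^2},\qquad\eta=\frac1{\lceil40r(9r)^d/\varepsilon\rceil},$$

$$\mathcal G=\{2^a:a\in\mathbb Z,\ |a|\le\lceil3d\log_2(2h)\rceil\}.$$

**Charts.** An admissible sequence of length $d$ and positive scales $\sigma_1,\dots,\sigma_d$ define the *chart*

$$\xi=(f_1/\sigma_1,\dots,f_d/\sigma_d).$$

For $j<d$, we try all $\sigma_j\in|f_j(p_j)|\mathcal G$. Call an index $i$ *eligible* if $|f_j(v_i)|\le h\sigma_j$ for all $j<d$. If at least $h$ indices are eligible, let $\tau$ be the $h$th smallest value of $|f_d(v_i)|$ among them. Note that $\tau>0$ once the zero test has failed. We compute an estimate with $\hat\tau\le\tau\le2\hat\tau$ and try all $\sigma_d\in\hat\tau\mathcal G$.

**Corrections.** Let $\mathcal U$ consist of the maps $U(z)=M^{-1}(z-a)$, where $M$ is upper triangular, all entries of $M$ and $a$ lie in $\beta\mathbb Z\cap[-2,2]$, and $M_{jj}\ge1/(4r)$ for all $j$. Then

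$$|\mathcal U|\le(1+4/\beta)^{d(d+3)/2}=O_d(\varepsilon^{-d(d+3)/4}).$$

The candidates are the maps $T=U\circ\xi$. They have positive determinant.

**Summaries.** A *summary* of a chart is a multiset $\{\hat\xi_i:i\in I\}$ of vectors, stored as a list with multiplicities. We require that $I\subseteq[n]$ contain every $i$ with $\|\xi(v_i)\|_\infty\le h$, and that

$$\|\hat\xi_i-\xi(v_i)\|_\infty\le\eta\,(1+\|\xi(v_i)\|_\infty),\qquad\forall\,i\in I.\tag{3}$$

If $|I|\ge h$, let $\widehat R$ be the larger of $1$ and the root mean square of the $h$ smallest values of $\|U(\hat\xi_i)\|_2$. The *score* of $T=U\circ\xi$ is the rational number $\widehat R^{2d}/(\det T)^2$.

**Algorithm 1** Chart search for MCD

**Require:** Data points, cardinality $h$, accuracy $\varepsilon$, and a starting set $A$.
**Ensure:** A feasible set $S_{\rm alg}$.

1. Group equal points and run the zero test. If it succeeds, return the $h$ indices found.
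2. For each prefix with $p_0\in A$, build the data structure of Lemma 3. For each admissible $p_{d-1}$ and each choice of $\sigma_1,\dots,\sigma_{d-1}$ with at least $h$ eligible indices:
   - Compute $\hat\tau$.
   - For each $\sigma_d\in\hat\tau\mathcal G$, compute a summary of $\xi$. If $|I|\ge h$, score $U\circ\xi$ for every $U\in\mathcal U$.
3. Return $S(T_{\rm alg})$ for a candidate $T_{\rm alg}$ of least score. If nothing was scored, return $[h]$.

**Theorem 1** (Chart search)**.** *With starting set (A1) or (A2), Algorithm 1 returns a feasible set satisfying*

$$v(S_{\rm alg})\le(1+\varepsilon)v^\star.$$

*With (A3), it does so with probability at least $3/4$. It uses*

$$O_d\big(n\log n+|A|\,m^{d-1}\,\varepsilon^{-d(d+7)/4}\log^{3d+1}n\big)\tag{4}$$

*operations, on rational numbers of $\operatorname{poly}(B)$ bits.*

For example, take $d=2$, $h\ge n/2$, and ratio $1.1$. The scheme of [3] enumerates at least $n^{23}$ tuples, and its exact algorithm takes $O(n^5)$ operations. Bound (4) with (A2) is $O(n\log^7n)$.

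### 2.3 Proof of Theorem 1

The first lemma finds a chart in which a target covariance is well conditioned. We state it for general measures because Section 5 needs nonuniform weights. For a chart $\xi$, write $W_j=\operatorname{span}\{1,\xi_{j+1},\dots,\xi_d\}$. This space does not depend on the scales.

**Lemma 1** (A well-conditioned chart)**.** *Let $P$ be feasible, and let $\nu$ be a probability measure on $\{v_i:i\in P\}$ such that*

$$0<\det C_\nu\le(hv^\star)^d,\qquad\kappa_\nu(v_i)\le h,\quad\forall\,i\in P.\tag{5}$$

*If some $p_0\in A$ satisfies $\kappa_\nu(p_0)\le2r$, then Algorithm 1 generates a chart with*

$$\|\xi_j\|_\nu\le1,\qquad\operatorname{dist}_\nu(\xi_j,W_j)\ge\frac1{4r},\qquad\forall\,j\in[d].\tag{6}$$

*Every summary of this chart has $P\subseteq I$.*

*Proof.* By (5), $v^\star>0$, so the zero test fails. We omit the subscript $\nu$ on norms and expectations.

**Step 1. The points.** Suppose $p_0,\dots,p_{j-1}$ have been chosen, where $1\le j<d$. Since $\mathbb E[1+\kappa_{V_j}]=1+r-j\le r$, some point $p_j$ in the support of $\nu$ satisfies

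$$r f_j(p_j)^2\ge\|f_j\|^2\big(1+\kappa_{V_j}(p_j)\big).\tag{7}$$

In particular $f_j(p_j)\ne0$, so the sequence remains admissible and $\kappa_{V_j}(p_j)>0$. For $u\in V_{j+1}$, the function $f_j-u$ lies in $V_j$ and takes the value $f_j(p_j)$ at $p_j$. Hence $\kappa_{V_j}(p_j)\|f_j-u\|^2\ge f_j(p_j)^2$, and (7) gives

$$\|f_j-u\|^2\ge\|f_j\|^2/r,\qquad\forall\,u\in V_{j+1}.\tag{8}$$

This also holds for $j=d$, with $V_{d+1}=\{0\}$.

**Step 2. Centering.** If $w\in V_1$, then $w-\mathbb Ew$ takes the value $-\mathbb Ew$ at $p_0$. Thus $(\mathbb Ew)^2\le2r\|w-\mathbb Ew\|^2$, and so $\|w\|^2\le(1+2r)\|w-\mathbb Ew\|^2$. Apply this to $w=f_j-u$ in (8). Since $W_j$ is spanned by $1$ and $V_{j+1}$,

$$\rho_j:=\operatorname{dist}(f_j,W_j)\ge\frac{\|f_j\|}{\sqrt{r(1+2r)}}\ge\frac{\|f_j\|}{2r}.\tag{9}$$

The Gram determinant of $1,f_d,\dots,f_1$ equals $\prod_j\rho_j^2$. It also equals $\det C_\nu$, because $(f_1,\dots,f_d)$ has determinant one.

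**Step 3. The scales.** By (5), $|f_j(v_i)|\le\sqrt h\,\|f_j\|$ for all $i\in P$ and $j\in[d]$. Together with (7), this gives

$$h^{-1/2}\le\|f_j\|/|f_j(p_j)|\le r^{1/2},\qquad\forall\,j<d.$$

The algorithm therefore tries scales with $\|f_j\|\le\sigma_j\le2\|f_j\|$ for all $j<d$. For these scales every index of $P$ is eligible, so $\hat\tau\le\tau\le\sqrt h\,\|f_d\|$.

For the reverse bound, let $S$ consist of $h$ eligible indices with $|f_d(v_i)|\le\tau$. Hadamard's inequality for the covariance of $(f_1,\dots,f_d)$ on $S$ gives $\det C_S\le\tau^2\prod_{j<d}(h\sigma_j)^2$. By (9), (5), and $v^\star\le v(S)$,

$$(2r)^{-d}\prod_{j\le d}\|f_j\|\le\sqrt{\det C_\nu}\le h^{d/2}\sqrt{\det C_S}\le2\hat\tau\,h^{d/2}(2h)^{d-1}\prod_{j<d}\|f_j\|.$$

As $r\le h$, we obtain $\|f_d\|\le(2h)^{3d}\hat\tau$. Hence some $\sigma_d\in\hat\tau\mathcal G$ satisfies $\|f_d\|\le\sigma_d\le2\|f_d\|$. Now (6) follows from (9). Finally, $\|\xi(v_i)\|_\infty\le\sqrt h$ for $i\in P$, so $P\subseteq I$. □

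Next we correct such a chart to an almost orthonormal one. First-order errors cancel in the ratio (1), so a mesh of order $\sqrt\varepsilon$ is enough.

**Lemma 2** (Correction on a fixed grid)**.** *Suppose $\xi$ satisfies (6). Let $y_j$ be the component of $\xi_j$ orthogonal to $W_j$, scaled to have norm one. For some $U\in\mathcal U$, the map $T=U\circ\xi$ satisfies*

$$\|T_j-y_j\|_\nu\le\theta\quad\forall\,j\in[d],\qquad\det T\ge(1-\theta)^d/\sqrt{\det C_\nu},\tag{10}$$

$$1\le\mathbb E_\nu\|T\|_2^2\le d\,e^{3\theta^2}\big((\det T)^2\det C_\nu\big)^{1/d}.\tag{11}$$

*Proof.* We use only that $1/\theta$ is an integer and $\theta\le1/(2r)\le1/6$. The functions $1,y_1,\dots,y_d$ are orthonormal. We choose the rows of $M$ and $a$ in the order $j=d,\dots,1$.

Suppose $T_{j+1},\dots,T_d$ have been constructed. Together with $1$, they form a basis of $W_j$. By (6),

$$\xi_j=\varrho\,y_j+c_0+\sum_{l>j}c_lT_l,\qquad\frac1{4r}\le\varrho\le1.$$

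The projection of $\xi_j$ onto $W_j$ has norm at most one, so

$$1\ge\Big\|c_0+\sum_{l>j}c_lT_l\Big\|_\nu\ge(1-\theta\sqrt d)\|c\|_2\ge\tfrac12\|c\|_2.$$

Round $\varrho$, $c_0$, and $c_l$ up to multiples of $\beta$, and call the results $M_{jj}$, $a_j$, and $M_{jl}$. These entries are allowed in $\mathcal U$, because $2\in\beta\mathbb Z$. The function $T_j=(\xi_j-a_j-\sum_{l>j}M_{jl}T_l)/M_{jj}$ satisfies

$$T_j-y_j=\frac{(\varrho-M_{jj})y_j+(c_0-a_j)+\sum_{l>j}(c_l-M_{jl})T_l}{M_{jj}}.$$

Since $\|T_l\|_\nu\le2$, the norm of this difference is at most $4r\cdot2d\beta\le\theta$. This completes the construction.

Write $T_j=(1+u_j)y_j+e_j$ with $u_j\in\mathbb R$ and $e_j\in W_j$. Then $u_j^2+\|e_j\|_\nu^2\le\theta^2$. The map $y$ has identity covariance under $\nu$, and $T$ is triangular in $y$. Therefore

$$\det T\,\sqrt{\det C_\nu}=\prod_j(1+u_j),$$

which proves (10). Let $\bar u$ be the average of the $u_j$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get

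$$\frac1d\,\mathbb E_\nu\|T\|_2^2\le1+2\bar u+\theta^2\le e^{2\bar u+\theta^2},\qquad\prod_j(1+u_j)^{2/d}\ge e^{2\bar u-2\theta^2}.$$

This proves the upper bound in (11). The lower bound follows from $d(1-\theta)^2\ge1$. □

Scanning the data for each chart would cost another factor $m$. The obstacle to rounding the data instead is that the two terms of (2) may nearly cancel. We split the points into a few blocks, each with coordinates in which no cancellation occurs.

**Lemma 3** (Summaries without cancellation)**.** *A prefix can be preprocessed in $O_d(m\log^dn)$ operations so that, for any admissible $p_{d-1}$ and any positive scales:*

*(a) the number of eligible indices and, when $\tau$ is defined, an estimate with $\hat\tau\le\tau\le2\hat\tau$ can be found in $O_d(\log^{d+3}n)$ operations;*

*(b) a summary with $O_d(\eta^{-d}\log^{d+1}n)$ list entries can be found in $O_d(\eta^{-d}\log^{2d+1}n)$ operations.*

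*Proof.* A range tree on $N$ weighted points in $\mathbb R^d$ can be built in $O_d(N\log^{d-1}(2N))$ operations. It returns the total weight in any axis-parallel box in $O_d(\log^d(2N))$ operations [14, Chapter 5]. Our weights are the multiplicities.

**Step 1. Blocks.** Sort the distinct points that have a slope, and place them at the leaves of a balanced binary tree. A *block* is the set of points below a node, together with a number $b$ equal to their smallest or their largest slope. The points with $f_{d-1}=0$ form one more block, with $b=0$. For each block, build a range tree on the vectors

$$w_i=(f_1,\dots,f_{d-1},\,g-bf_{d-1})(v_i),$$

and store sorted lists of the values $|w_{i,d-1}|$ and $|w_{i,d}|$. Each point lies in $O(\log n)$ blocks, which gives the preprocessing bound.

Let $s$ be the slope of $p_{d-1}$. Partition the points with $s_i\le s$ into $O(\log n)$ nodes, taking $b$ to be the largest slope in each. Do the same for $s_i>s$, taking the smallest slope. With the extra block, this partitions the data. In a block, put $c=b-s$. We claim that

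$$f_d(v_i)=w_{i,d}+c\,w_{i,d-1},\qquad|f_d(v_i)|=|w_{i,d}|+|c\,w_{i,d-1}|.\tag{12}$$

The first identity is (2). In the extra block $w_{i,d-1}=0$. In any other block $w_{i,d}=(s_i-b)w_{i,d-1}$ and $b$ lies between $s_i$ and $s$, so the two terms cannot have opposite signs. This proves (12).

**Step 2. The estimate.** Give index $i$ the key $\max\{|w_{i,d}|,|c\,w_{i,d-1}|\}$. By (12), the key lies between $|f_d(v_i)|/2$ and $|f_d(v_i)|$. We may thus take $\hat\tau$ to be the $h$th smallest key of an eligible index.

Counting the eligible indices, or those with key at most a given $t$, takes one box query per block. The value $\hat\tau$ occurs in one of $O(\log n)$ stored lists, possibly scaled by $|c|$. Search each list by bisection for its least entry with count at least $h$. The least entry found is $\hat\tau$. This takes $O(\log^3n)$ box queries and proves (a).

**Step 3. The summary.** Partition $[-h,h]$ at the points $\pm(2^a(1+l\eta/2)-1)$, for integers $a\ge0$ and $0\le l\le2/\eta$. There are $O(\eta^{-1}\log h)$ intervals, and any $t,t'$ in the same interval satisfy $|t-t'|\le(\eta/2)(1+|t|)$.

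In a block, consider the $d+1$ functions

$$w\mapsto w_1/\sigma_1,\ \dots,\ w_d/\sigma_d,\ c\,w_{d-1}/\sigma_d.$$

Partition the region where all of them lie in $[-h,h]$ according to the intervals containing their values. Each function depends on one coordinate, and only coordinate $d-1$ is used twice. The result is a product grid of $O_d(\eta^{-d}\log^dh)$ boxes. Query each box, pick a rational point $\hat w$ in it, and record

$$\big(\hat w_1/\sigma_1,\dots,\hat w_{d-1}/\sigma_{d-1},\,(\hat w_d+c\,\hat w_{d-1})/\sigma_d\big)$$

with the returned multiplicity.

By (12), every index with $\|\xi(v_i)\|_\infty\le h$ is counted. The first $d-1$ coordinates satisfy (3) by construction. By (12) again, the error in the last coordinate is at most

$$\frac\eta2\Big(2+\frac{|w_{i,d}|+|c\,w_{i,d-1}|}{\sigma_d}\Big)=\frac\eta2\big(2+|\xi_d(v_i)|\big).$$

So (3) holds, and summing over the blocks proves (b). □

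*Proof of Theorem 1.* We first show that scores are accurate. Let $U(z)=M^{-1}(z-a)$ belong to $\mathcal U$. From $z=a+MU(z)$ we get $1+\|z\|_\infty\le2r(1+\|U(z)\|_2)$. If $Mw=b$, then

$$|w_j|\le4r\Big(\|b\|_\infty+2\sum_{l>j}|w_l|\Big).$$

The expression in parentheses grows by a factor of at most $1+8r\le9r$ in each step of back substitution. Hence $2\|w\|_2\le(9r)^d\|b\|_\infty$. With $\zeta=\varepsilon/40$, these bounds and (3) give

$$\|U(\hat\xi_i)-T(v_i)\|_2\le\zeta\,(1+\|T(v_i)\|_2),\qquad\forall\,i\in I.$$

For feasible $S\subseteq I$, let $\widehat R_S$ be the root mean square of $\|U(\hat\xi_i)\|_2$ over $S$. The triangle inequality gives

$$|\widehat R_S-R_S(T)|\le\zeta\,(1+R_S(T)).$$

Take $S$ to minimize $\widehat R_S$. Since $\widehat R\ge1$, every scored candidate satisfies $R(T)\le\frac{1+\zeta}{1-\zeta}\widehat R\le e^{3\zeta}\widehat R$. In the other direction, if a feasible $P\subseteq I$ has $R_P(T)\ge1$, then $\widehat R\le e^{2\zeta}R_P(T)$. Since $T_{\rm alg}$ has least score, any such pair $(T,P)$ satisfies

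$$\frac{R(T_{\rm alg})}{(\det T_{\rm alg})^{1/d}}\le e^{5\zeta}\,\frac{R_P(T)}{(\det T)^{1/d}}.\tag{13}$$

We now prove the guarantee. Proposition 1 covers $v^\star=0$. Otherwise let $P$ be optimal, and let $\nu$ give mass $1/h$ to each index of $P$. Then $\det C_\nu=(v^\star)^d$, and $f(v_i)^2\le h\|f\|_\nu^2$ for every affine $f$ and $i\in P$. So (5) holds. Since $\mathbb E_\nu\kappa_\nu=r$, Markov's inequality shows that $\{\kappa_\nu\le2r\}$ is heavy. The set $A$ meets it, with probability at least $3/4$ in case (A3).

Lemmas 1 and 2 then give a scored candidate $T$ with $P\subseteq I$ that satisfies (11). Here $R_P(T)^2=\mathbb E_\nu\|T\|_2^2$. Combining (1), (13), and (11),

$$v(S_{\rm alg})\le e^{10\zeta+3\theta^2}v^\star\le e^{\varepsilon/3}v^\star\le(1+\varepsilon)v^\star.$$

It remains to count operations. There are at most $|A|m^{d-2}$ prefixes and $|A|m^{d-1}$ sequences of length $d$. Each sequence requires $O_d(\log^{d-1}n)$ calls to Lemma 3(a) and gives $O_d(\log^dn)$ charts. Each chart requires one summary and $|\mathcal U|$ scores. Weighted selection computes a score in time linear in the length of the summary. The cost per chart is thus $O_d(\varepsilon^{-d-d(d+3)/4}\log^{2d+1}n)$. Grouping the points and computing $S(T_{\rm alg})$ take $O_d(n\log n)$ operations. This proves (4).

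The grid constants have $O(d\log(n/\varepsilon))$ bits. All other numbers arise from these constants and the data by linear algebra in dimension $O(d)$, sums of at most $n$ terms, and $d$th powers. They have $\operatorname{poly}(B)$ bits. □

### 2.4 Accuracy and dependence on the dimension

The determinant itself can be approximated with the same exponent of $n$.

**Corollary 1** (Determinant accuracy)**.** *If $h\ge n/2$, a feasible set with $\det C_S\le(1+\varepsilon)(v^\star)^d$ can be found deterministically in $O_d(n^{d-1}\varepsilon^{-d(d+7)/4}\log^{3d+1}n)$ operations.*

*Proof.* Use (A2) and accuracy $\varepsilon/(2d)$. Then $(1+\varepsilon/(2d))^d\le e^{\varepsilon/2}\le1+\varepsilon$. □

For a given set $A$, the constant in (4) is $d^{O(d^2)}$, with the largest contributions coming from $|\mathcal U|$ and $\eta^{-d}$. The improvement therefore concerns fixed dimension, or $n$ large relative to $d$. When $\varepsilon$ is fixed and $n$ is only polynomial in a growing $d$, the bound of [3] remains smaller.

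## 3 Reduction to few distinct points

### 3.1 The reduced instance

Bound (4) depends mainly on the number of distinct points. We can make this number proportional to $k+1$ while nearly preserving the value of every feasible set.

**Theorem 2** (Few exclusions)**.** *In $O_d(n\log^{d+1}n)$ operations on numbers of $\operatorname{poly}(B)$ bits, one can compute points $v'_1,\dots,v'_n\in\{v_1,\dots,v_n\}$, only $O_d((k+1)/\varepsilon)$ of them distinct, whose objective $v'$ satisfies*

$$e^{-\varepsilon/8}v(S)\le v'(S)\le e^{\varepsilon/8}v(S)\qquad\text{for every feasible }S.$$

Run Algorithm 1 on the new points with accuracy $\varepsilon/4$, choosing $A$ for the new instance. The output has ratio at most $e^{\varepsilon/2}\le1+\varepsilon$ on the original data. Choices (A2), (A1), and (A3) now give the three bounds in Section 1.4.

### 3.2 Proof of Theorem 2

As in [3], let $z_i=(v_i^\top,1)^\top$ and $Z_S=\sum_{i\in S}z_iz_i^\top$. Taking a Schur complement shows that $\det Z_S=h^rv(S)^d$ for feasible $S$.

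**Step 1. Approximate maximizers under deletion.** Put the indices at the leaves of a binary tree of depth $H=\lceil\log_2n\rceil$. At each node, store the sum over its surviving leaves of every monomial of degree at most $2H$. This is $O_d(\log^dn)$ numbers per node.

For an affine function $f$, these numbers determine $\sum f(v_i)^{2H}$ at any node. If the sum at the root is zero, then $f$ vanishes on all survivors. Otherwise descend, always to the child with the larger sum. The leaf reached carries at least a $2^{-H}$ fraction of the total. So $|f|$ there is at least half of its maximum over the survivors. Each query or deletion takes $O_d(\log^{d+1}n)$ operations.

**Step 2. One layer.** We find a set $F$ of at most $r$ survivors such that

$$z_iz_i^\top\preceq9^rZ_F\qquad\text{for every survivor }i.\tag{14}$$

Start with $g_j=x_j$, and process $j=0,\dots,d$ in order. Skip $j$ if $g_j$ vanishes on all survivors. Otherwise let Step 1 return an index $i_j$ for $g_j$, add it to $F$, and set $\phi_j=g_j/g_j(v_{i_j})$. Subtract multiples of $\phi_j$ from $g_{j+1},\dots,g_d$ so that they vanish at $v_{i_j}$.

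On the survivors, $|\phi_j|\le2$, and any affine $f$ agrees with a combination $\sum_jc_j\phi_j$. Also $\phi_j(v_{i_j})=1$ and $\phi_j(v_{i_l})=0$ for $l<j$. With $t=\max_{i\in F}|f(v_i)|$, evaluation at $v_{i_j}$ gives $|c_j|\le t+2\sum_{l<j}|c_l|$. Hence $t+2\sum_j|c_j|\le3^rt$. Every survivor thus has $f(v_i)^2\le9^r\sum_{l\in F}f(v_l)^2$, which is (14).

**Step 3. Peeling.** Let $\delta=\varepsilon/36$ and $L=k+\lceil9^r(k+r^2)/\delta\rceil$. If $n\le rL$, keep the original data. Otherwise find and delete $L$ layers in succession. This takes at most $n$ queries and $n$ deletions. Let $K$ be the union of the layers, and let $J=[n]\setminus K$.

For feasible $S$, put $G_S=Z_{S\cup J}$. At least $L-k$ layers lie inside $S$. Summing (14) over them gives

$$z_iz_i^\top\preceq\frac{\delta}{k+r^2}\,G_S,\qquad\forall\,i\in J.\tag{15}$$

**Step 4. Compression.** Write $Z_J=\sum_{i\in J'}\lambda_iz_iz_i^\top$ with $J'\subseteq J$, $|J'|\le r^2$, and $\lambda_i\ge0$. To do so, insert the matrices $z_iz_i^\top$ one at a time. Whenever the retained matrices become linearly dependent, move the weights along the dependence until one reaches zero, and drop it. This takes $O_d(n)$ operations. After each insertion the weights are the unique solution of a linear system in the data, so they have $\operatorname{poly}(B)$ bits.

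The bottom-right entry shows that $\sum\lambda_i=|J|$. Round each $\lambda_i$ up or down to an integer $n_i$, preserving the sum. Replace the points indexed by $J$ with $n_i$ copies of $v_i$ for each $i\in J'$, and keep the points indexed by $K$. At most $rL+r^2$ distinct points remain.

For feasible $S$, both $Z_S$ and its new counterpart $Z'_S$ have the form $G_S+\sum_{i\in J}c_iz_iz_i^\top$ with $\sum|c_i|\le k+r^2$. Indeed, exclusions contribute at most $k$ and rounding at most $r^2$. By (15), both matrices lie between $(1-\delta)G_S$ and $(1+\delta)G_S$. Each of $v(S)$ and $v'(S)$ is therefore at most

$$\Big(\frac{1+\delta}{1-\delta}\Big)^{r/d}\le e^{9\delta/2}=e^{\varepsilon/8}$$

times the other. This includes the case of singular $G_S$. □

## 4 Lower bounds from affine degeneracy

The affine degeneracy problem in dimension $D$ asks whether some $D+1$ of $N$ given points lie in a hyperplane. The affine degeneracy conjecture states that no real RAM algorithm solves it in time $O(N^{D-c})$ for any $c>0$ [15, Conjecture 2]. The following reduction adapts the one for least median of squares in [5].

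**Theorem 3** (Barrier for any finite ratio)**.** *One call to an MCD algorithm with a finite approximation ratio, and linear additional time, decides affine degeneracy*

*(a) for $n$ points in dimension $d$, if $h=d+1$;*

*(b) for $k+d$ points in dimension $d-1$, if $h\ge(n+d+1)/2$.*

*Proof.* Such an algorithm returns a set of value zero exactly when $v^\star=0$. This proves (a).

For (b), let $u_1,\dots,u_{k+d}$ be the given points. Take the lifted points $(u_i,1)$ and $h-d$ copies of the origin, for a total of $n$. If $d$ of the $u_i$ are affinely dependent, their lifts and the copies of the origin form a feasible set of value zero.

Conversely, every feasible set contains at least $d$ lifted points. It also contains a copy of the origin, since $h>k+d$. If its value is zero, it lies in a hyperplane through the origin. Then $d$ lifted points are linearly dependent, and the corresponding $u_i$ are affinely dependent. □

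Our algorithms run on a real RAM. Under the conjecture, the exponent $d$ is therefore optimal for unrestricted $h$, and the exponent $d-1$ is optimal for $h\ge n/2$ and $d\ge3$. For $d=2$ and $h\ge n/2$, our bound is already near-linear. The conjecture concerns unrestricted coordinates, and subquadratic algorithms are known for planar points on a small integer grid [16]. The upper bounds and Theorem 3 do not depend on it.

## 5 Approximation of minimum-volume ellipsoids

Let $V_{\rm MVE}$ be the infimum of the volumes of ellipsoids containing at least $h$ data points, and let $\omega_d$ be the volume of the unit ball. Wang and Xie [3, Theorem 3] prove

$$\omega_d(dv^\star)^{d/2}\le V_{\rm MVE}\le\omega_d\big((h-1)v^\star\big)^{d/2}.\tag{16}$$

In particular, $V_{\rm MVE}=0$ exactly when $v^\star=0$, and the zero test handles that case.

**Theorem 4** (Minimum-volume ellipsoids)**.** *Suppose $V_{\rm MVE}>0$. With the starting sets and success probabilities of Theorem 1, one can find an ellipsoid containing at least $h$ data points and having volume at most $(1+\varepsilon)^dV_{\rm MVE}$ in*

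$$O_d\big(n\log n+|A|\,m^{d-1}\,\varepsilon^{-d(d+5)/2}\log^{3d+1}n\big)$$

*operations.*

*Proof.* Run Algorithm 1 with $\theta=1/\lceil4r/\varepsilon\rceil$, and replace the root mean square by the maximum in the definitions of $R_S$, $\widehat R_S$, and $\widehat R$. Return the ellipsoid $\{x:\|T_{\rm alg}(x)\|_2\le R(T_{\rm alg})\}$. It contains $h$ data points and has volume $\omega_dR(T_{\rm alg})^d/\det T_{\rm alg}$. Now $|\mathcal U|=O_d(\varepsilon^{-d(d+3)/2})$, which gives the operation count. The proof of (13) applies unchanged to the maximum.

Choose a feasible $P$ whose smallest enclosing ellipsoid has volume $V_{\rm MVE}$. By John's theorem [17, Chapter 2], there is a probability measure $\nu$ on the points of $P$ such that this ellipsoid is

$$\{x:(x-\mu_\nu)^\top C_\nu^{-1}(x-\mu_\nu)\le d\}=\{\kappa_\nu\le r\}.$$

Thus $V_{\rm MVE}=\omega_dd^{d/2}\sqrt{\det C_\nu}$. Condition (5) follows from (16) and $r\le h$, and $\{\kappa_\nu\le2r\}$ is heavy. When $A$ meets this region, Lemmas 1 and 2 give a scored candidate $T$ with $P\subseteq I$. By (11), $R_P(T)\ge1$.

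For $i\in P$, we have $\|y(v_i)\|_2^2=\kappa_\nu(v_i)-1\le d$. By (10), $|T_j(v_i)-y_j(v_i)|\le\theta\sqrt r$ for each $j$. Hence $R_P(T)\le\sqrt d\,(1+\theta\sqrt r)$. By (13) and the determinant bound in (10), the $d$th root of the ratio of the returned volume to $V_{\rm MVE}$ is at most

$$e^{5\zeta}\,\frac{1+\theta\sqrt r}{1-\theta}\le e^{\varepsilon/8+2r\theta}\le e^{5\varepsilon/8}\le1+\varepsilon.\qquad\square$$

## 6 Conclusion and research directions

In fixed dimension, MCD can be approximated to any accuracy with an exponent of $n$ that does not depend on the accuracy. The exponent is $d-1$ when a majority of the points is retained and $d$ in general. Both are optimal under the affine degeneracy conjecture.

We do not know whether $n^d/h$ is the right bound for intermediate $h$, or whether it can be attained deterministically. The powers of $1/\varepsilon$ and $\log n$ have not been optimized. The algorithms have not been implemented, and it would be useful to test whether sampled charts are good starting points for concentration steps.
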